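# Constant-Factor Global Minimization of Weighted Nonconvex Nonsmooth Rank Regression via Reweighted Nested Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*— The weighted nonconvex nonsmooth rank (WNNR) function $\sum_i w_i\rho(\sigma_i(X))$ covers most rank surrogates in use, but the critical points found by reweighted thresholding can be arbitrarily far from optimal. We prove a global guarantee for the least-squares multivariate regression loss. For every design matrix, every concave nondecreasing $\rho$ with $\rho(0)=0$, and all nonnegative nondecreasing weights, a deterministic algorithm attains the global minimum up to an absolute constant factor and an arbitrarily small additive error. It takes polynomial time in real arithmetic, given eigendecompositions and a scalar conjugate of $\rho$. The result follows from a constant-factor algorithm for fitting any number of nested subspaces of prescribed dimensions. We show that the natural semidefinite relaxation of that problem has a logarithmic gap, and we remove the gap with reweighted constraints derived from a Hankel-type inequality. The general constant is far too large for practical use. For equal weights, which include the double nonconvex model, one semidefinite program gives any factor above $e/(e-1)$.**

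***Index Terms*— Approximation algorithm, multivariate regression, nested low-rank approximation, semidefinite relaxation, weighted nonconvex nonsmooth rank (WNNR) minimization.**

## I. Introduction

Nonconvex rank surrogates reduce the bias of the nuclear norm in two ways. A concave function flattens the penalty on large singular values, and nondecreasing weights move the penalty toward the small ones. Zhang *et al.* [1] combined both devices in the WNNR function and derived it from a double nonconvex nonsmooth rank (DNNR) model. They named matrix completion and multivariate regression as the intended losses, and studied the convergence of a reweighted thresholding iteration to a critical point. Such convergence says nothing about the value reached, which can exceed the minimum by any factor (Section IV-A).

For regression, global solutions are known in special cases. Thresholding solves the identity design [1]–[3], the rank penalty has a closed form [4], and the nuclear norm is convex. Further closed forms require the design and the response to be simultaneously diagonal [5]. Recent landscape analyses assume orthogonal inputs [6] or restricted isometry-type conditions [7]. We know of no earlier guarantee, independent of the dimensions and the design, for the WNNR family.

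The weights are the main obstacle. They may jump by arbitrary amounts, so one extra singular value at any scale can be ruinous. One must therefore choose many nested subspaces and get every dimension right at once. For such problems, the successive truncation argument of the tensor-train SVD [8] loses a factor equal to the number of levels. Their critical points are studied in [9].

The contributions of this paper are as follows.

1) We approximate the global minimum of WNNR regression within an absolute constant, under A1–A3 below and with no condition on the design (Theorem 1). The same holds for nested low-rank approximation with any number of levels and no violation of the ranks (Theorem 2).

2) We show that the natural semidefinite program (SDP) for the nested problem cannot give such a bound (Proposition 4). We overcome this with a new family of valid inequalities for nested projections (Proposition 3).

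Several tools have earlier sources. Writing a spectral penalty as a minimum of quadratics is standard [10]. Adding constraints that depend on the current fractional solution follows the knapsack-cover method [11], used for scheduling in [12]. Proposition 2 is an inertia argument of the kind used in time-varying Hankel approximation [13]. One step of Proposition 3 adapts the dyadic estimate behind Peller's theorem on Schatten-class Hankel operators [14]. Lemma 2 uses the central Parrott completion [15], whose simultaneous norm bounds go back to [16].

### A. Outlines

Section II states the problems and the theorems. Section III develops and analyzes the algorithm. Section IV gives two analytic examples, and Section V concludes. Two proofs are placed in the Supplementary Materials.

### B. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_6$ for the Schatten 6-norm, $X^+$ for the pseudoinverse, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. The number of eigenvalues of $H$ strictly above $t$ is $N(H,t)$. All projections are orthogonal. A *chain* is a sequence $0\preceq H_1\preceq\dots\preceq H_m$ of $n\times n$ matrices, and a *flag* is a chain of projections.

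## II. Problem Formulation

### A. Research Preliminaries

Given a nonzero design $P\in\mathbb R^{p\times q}$ and a response $M\in\mathbb R^{p\times n}$, consider

$$F_*=\inf_{X\in\mathbb R^{q\times n}}\Big\{F(X)=\|PX-M\|_F^2+\sum_{i=1}^n w_i\rho(\sigma_i(X))\Big\}.\tag{1}$$

The singular values are in nonincreasing order and padded with zeros. The regularization parameter is absorbed in the weights. We use three assumptions.

**A1:** $\rho:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, and $\rho(0)=0$. A jump at zero is allowed.

**A2:** $0\le w_1\le\dots\le w_n<\infty$.

**A3:** Computation uses exact real arithmetic. Symmetric eigendecompositions and the scalar values

$$\psi_i(\mu)=\sup_{s\ge0}\{w_i\rho(s)-\mu s^2\},\qquad \mu>0,\tag{2}$$

are available at polynomial cost.

*Remark 1:* Problem (1) includes the weighted and truncated nuclear and Schatten penalties, MCP, SCAD and the log-sum penalty. A composition of two functions satisfying A1 again satisfies A1. Thus the DNNR model of [1] with concave components is an equal-weight case.

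**Theorem 1:** Assume A1–A3. Let $\varepsilon>0$ and $\Theta=\|M\|_F^2+\|P\|^2\|P^+M\|_F^2$.

1) There is an absolute constant $C$ such that a deterministic algorithm finds $\hat X$ with
$$F(\hat X)\le CF_*+\varepsilon$$
in time polynomial in $p,q,n$ and $\log(2+\Theta/\varepsilon)$. The same holds with an added constraint $\operatorname{rank}X\le r$.

2) If the weights are equal and there is no rank constraint, $C$ can be replaced by $e/(e-1)+\delta$ for any $\delta>0$. The time is then also polynomial in $1/\delta$.

### B. Flag Minimization Problem

Let $D_1,\dots,D_m\succeq0$ be $n\times n$ matrices, and let $\gamma_{k,r}\in[0,\infty]$ for $1\le k\le m$, $1\le r\le n$. Over all flags $V$, consider

$$f_*=\min_V\Big\{f(V)=\sum_{k=1}^m\Big(\langle D_k,V_k\rangle+\sum_{r>\operatorname{rank}V_k}\gamma_{k,r}\Big)\Big\}.\tag{3}$$

Put $\Delta=\sum_k\operatorname{tr}D_k$.

**Theorem 2:** In real arithmetic with eigendecompositions, a deterministic algorithm finds a flag with $f(V)\le C'f_*+\varepsilon$, where $C'$ is an absolute constant. Its time is polynomial in $m,n$ and $\log(2+\Delta/\varepsilon)$.

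*Remark 2:* Infinite penalties impose lower bounds on the ranks, and passing to a subflag makes nondecreasing bounds exact at no extra cost. Take $D_k=B_k^TB_k$ and pass to orthogonal complements. Theorem 2 then fits nested subspaces of prescribed dimensions to the rows of $B_1,\dots,B_m$, with total squared error at most $C'$ times the optimum, plus $\varepsilon$.

*Remark 3:* The flag $V_k\equiv I$ costs $\Delta$. We may therefore cap every $\gamma_{k,r}$ at $\Delta$, and return this flag whenever the computed one pays a capped penalty. We do so when solving (3).

## III. Proposed Algorithm Scheme

This section first reduces (1) to (3) and introduces an operator that turns chains into flags. It then constructs the reweighted constraints, states the algorithm and proves the theorems.

### A. Relationship of Both Problems (1) and (3)

For $\mu\in[0,\infty)$, define the symmetric matrix $Q(\mu)$ by

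$$v^TQ(\mu)v=\min_x\{\|Px-Mv\|^2+\mu\|x\|^2\}.\tag{4}$$

For $\mu>0$ it equals $\mu M^T(PP^T+\mu I)^{-1}M$. Set $Q(\infty)=M^TM$ and $\psi_i(\infty)=0$, and use (2) also at $\mu=0$. Then $Q$ is nondecreasing and each $\psi_i$ is nonincreasing.

Fix $\kappa>1$. Take the grid $\mu_0=\infty$ and $\mu_k=\kappa^{1-k}\|P\|^2/(\kappa-1)$ for $1\le k\le m$, and set

$$D_k=Q(\mu_{k-1})-Q(\mu_k),\qquad\gamma_{k,n+1-i}=\psi_i(\mu_k)-\psi_i(\mu_{k-1}).\tag{5}$$

**Proposition 1:** From any flag $V$ one can compute $X$ with $F(X)\le\operatorname{tr}Q(\mu_m)+f(V)$. Moreover,

$$\operatorname{tr}Q(\mu_m)+f_*\le\kappa F_*+\mu_m\|P^+M\|_F^2.\tag{6}$$

*Proof:* Every flag is described by an orthonormal basis $v_1,\dots,v_n$ and grid values $\tau_1\le\dots\le\tau_n$, with $V_k$ projecting onto $\operatorname{span}\{v_i:\tau_i\ge\mu_{k-1}\}$. Telescoping (5) gives

$$\operatorname{tr}Q(\mu_m)+f(V)=\sum_i\big(v_i^TQ(\tau_i)v_i+\psi_i(\tau_i)\big).\tag{7}$$

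Let $Xv_i$ be the minimizer in (4) for $(v_i,\tau_i)$, and let $Xv_i=0$ if $\tau_i=\infty$. If $h$ of the $\tau_i$ are finite, then $\operatorname{rank}X\le h$. For $i\le h$ we have $w_i\rho(\sigma_i)\le\psi_i(\tau_i)+\tau_i\sigma_i^2$. Ky Fan's inequalities $\sum_{i\ge j}\sigma_i^2\le\sum_{i\ge j}\|Xv_i\|^2$ and summation by parts give $\sum_{i\le h}\tau_i\sigma_i^2\le\sum_{i\le h}\tau_i\|Xv_i\|^2$. Hence $F(X)$ is at most (7).

Conversely, let $X$ have right singular vectors $v_i$. Put $\tau_i=w_i\rho'_+(\sigma_i)/(2\sigma_i)$ if $\sigma_i>0$, and $\tau_i=\infty$ otherwise. By A1 and A2, the $\tau_i$ are nondecreasing. When $\sigma_i>0$, the supremum defining $\psi_i(\tau_i)$ is attained at $\sigma_i$. So the right side of (7) is at most $F(X)$.

Round each $\tau_i$ up to a grid value $\tau_i'$. This does not increase $\psi_i$. If $\tau_i>\mu_m$, the formula for $Q$ and the choice of $\mu_1$ give $Q(\tau_i')\preceq\kappa Q(\tau_i)$. Otherwise, taking $x=P^+Mv$ in (4) gives $Q(\tau_i')\preceq Q(\tau_i)+\mu_m(P^+M)^TP^+M$. Summing over $i$ proves (6). ∎

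For $r<n$, the same proof handles the constraint $\operatorname{rank}X\le r$ if we set $\gamma_{1,n-r}=\infty$.

### B. Nested Thresholding Operator

The leading eigenspaces of the members of a chain need not be nested. Their dimensions can nevertheless be realized by a flag.

**Proposition 2:** From a chain $H$ one can compute a flag $V=\mathcal T(H)$ with $V_k\preceq H_k$ and $\operatorname{rank}V_k=N(H_k,1)$ for every $k$.

*Proof:* On $\operatorname{range}H_k$, the form $b_k(x)=\|x\|^2-x^TH_k^+x$ has positive index $N(H_k,1)$. The ranges increase. Since $x^TH_k^+x=\sup_y(2x^Ty-y^TH_ky)$, we have $b_{k+1}\ge b_k$ on $\operatorname{range}H_k$.

Thus a subspace on which $b_k$ is positive definite has the same property for $b_{k+1}$. Diagonalize $b_{k+1}$ on the $b_{k+1}$-orthogonal complement of this subspace and add the positive directions. Starting from the zero subspace, we obtain nested subspaces whose dimensions are $N(H_k,1)$ by Sylvester's law of inertia. If $U$ is an orthonormal basis of the $k$th one, then $\|(H_k^+)^{1/2}U\|\le1$. Hence $UU^T\preceq H_k$. ∎

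*Proof of Theorem 1, part 2:* With equal weights, $\gamma_{k,r}=\gamma_k$ does not depend on $r$. Minimize $\sum_k(\langle D_k,G_k\rangle+\gamma_k\operatorname{tr}(I-G_k))$ over chains with $G_m\preceq I$, to a small additive error. This SDP has value at most $f_*$.

Try the flags $\mathcal T(G/\theta)$ for $\theta=e^{-1}+j(1-e^{-1})/h$, $0\le j<h$. The average of $1/\theta$ is at most $e/(e-1)+2/h$. For an eigenvalue $\lambda\in[0,1]$, the fraction of thresholds with $\theta\ge\lambda$ is at most $(1-\lambda)e/(e-1)$. So the best flag costs at most $e/(e-1)+2/h$ times the SDP objective. Apply Proposition 1 with $\kappa-1$ and $1/h$ small multiples of $\delta$, and with $\mu_m\|P^+M\|_F^2$ a small multiple of $\varepsilon$. ∎

### C. Reweighted Constraints and the Involved Parameters

For general weights, the ranks lost in thresholding must be restored. Suppose that a flag $W$ has already been paid for, and put $A_k=I-W_k$. We will add a matrix $E_{ab}$ at level $a$ and use it up to level $b$. Throughout $[a,b]$, it receives credit only for the mass $\langle A_b,E_{ab}\rangle$ that is still outside $W$ at the *last* level. The key fact is that true flags survive this pessimistic accounting.

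**Proposition 3:** Let $V,W$ be flags, $A_k=I-W_k$ and $c_0=10^{-17}$. There are matrices $E_{ab}\succeq0$, $1\le a\le b\le m$, such that for every $k$,

$$\sum_{a\le k}\sum_{b\ge a}E_{ab}\preceq V_k,\qquad\sum_{a\le k\le b}\langle A_b,E_{ab}\rangle\ge c_0\|A_kV_k\|_6^6.\tag{8}$$

The proof is in the Supplementary Materials.

To use this fact, fix a budget $B$ and relax (3) to the pairs $(G,\pi)$ satisfying

$$0\preceq G_1\preceq\dots\preceq G_m\preceq I,\quad0\le\pi_{k,r}\le1,\quad\sum_k\langle D_k,G_k\rangle+\sum_{k,r}\gamma_{k,r}\pi_{k,r}\le B.\tag{9}$$

A flag $V$ corresponds to $G=V$ and $\pi_{k,r}=\mathbf 1[\operatorname{rank}V_k<r]$. Fix the constants

$$\eta=10^{-20},\qquad J=1/\eta,\qquad\theta_j=\eta^{2j+1}\ \ (0\le j\le J),\qquad L=10^5.$$

A pair $(G,\pi)$ determines the following data.

1) The target rank $r_k$ is the largest $r$ with $\pi_{k,r}\le1/8$, or zero if there is none.

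2) The base flags are $W^j=\mathcal T(G/\theta_j)$ for $0\le j<J$. Put $A_k^j=I-W_k^j$.

3) Level $k$ is *open* if $N(G_k,\theta_J)<r_k$. For an open level, put $d_k=r_k-N(G_k,\eta)\ge1$, and let $S_k$ be the spectral projection of $G_k$ on $(\theta_J,\eta]$.

4) Since $\operatorname{rank}S_k<d_k$, some $j<J$ satisfies $N(G_k,\theta_{j+1})-N(G_k,\theta_j)\le\eta d_k$. Assign the open level $k$ to the class $T_j$ for one such $j$.

**Lemma 1:** Let $k\in T_j$, $W=W_k^j$ and $A=I-W$.

1) Every projection $\Pi\preceq A$ of rank at most $d_k$ satisfies $\langle\Pi,G_k\rangle\le2\eta d_k$.

2) Every projection $V$ of rank at least $r_k$ satisfies $\|AV\|_6^6\ge\frac78d_k-6\langle S_k,V\rangle$.

*Proof:* 1) Let $\mathcal Y$ be spanned by the eigenvectors of $AG_kA$ with eigenvalue above $\eta$. Take $x=u+y$ with $u\in\operatorname{range}W$ and $y\in\mathcal Y$, and put $g=\|G_k^{1/2}x\|$. From $\theta_jW\preceq G_k\preceq I$ we get $g\ge\sqrt{\theta_j}\|u\|$ and $g\ge\sqrt\eta\|y\|-\|u\|$. Hence $\|x\|^2\le5g^2/(\theta_j\eta)$, so $g^2>\theta_{j+1}\|x\|^2$ for $x\neq0$.

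By the min–max principle, $\dim\mathcal Y\le N(G_k,\theta_{j+1})-\operatorname{rank}W\le\eta d_k$. Therefore $\langle\Pi,G_k\rangle\le\dim\mathcal Y+\eta d_k\le2\eta d_k$.

2) The range of $V$ contains $d_k$ orthonormal vectors $x_i$ orthogonal to all eigenvectors of $G_k$ with eigenvalue above $\eta$. Since $W\preceq G_k/\theta_j$, we have $\|W(I-S_k)x_i\|^2\le\theta_J/\theta_j\le\eta^2$. Thus $\|Wx_i\|^2\le2\|S_kx_i\|^2+2\eta^2$. Jensen's inequality gives

$$\|AV\|_6^6=\operatorname{tr}(VAV)^3\ge\sum_i(1-\|Wx_i\|^2)^3\ge(1-6\eta^2)d_k-6\langle S_k,V\rangle.\qquad∎$$

The *constraints generated by* $(G,\pi)$ act on a new pair $(G',\pi')$. For each $j<J$, they require auxiliary matrices $E^j_{ab}\succeq0$ with

$$\begin{aligned}\sum_{a\le k}\sum_{b\ge a}E^j_{ab}&\preceq G'_k&&(1\le k\le m),\\ \sum_{a\le k\le b}\langle A^j_b,E^j_{ab}\rangle&\ge c_0\big[d_k(\tfrac34-\pi'_{k,r_k})-6\langle S_k,G'_k\rangle\big]&&(k\in T_j).\end{aligned}\tag{10}$$

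These are linear matrix inequalities. By Proposition 3 and Lemma 1, every flag satisfies them, with slack at least $c_0/8$ in the second line. This includes flags with $\operatorname{rank}V_k<r_k$, for which the right side is at most $-c_0/4$.

The next lemma converts the matrices $E_{ab}$ into vectors that stay at a fixed angle from $W$. Its proof is also in the Supplementary Materials.

**Lemma 2:** Let $W$ be a flag and $A_k=I-W_k$. Let $E_{ab}\succeq0$ satisfy $\sum_{a\le k}\sum_{b\ge a}E_{ab}\preceq G_k'\preceq I$ for all $k$. One can compute polynomially many nonzero vectors $v_\nu$ with integer intervals $I_\nu=[a_\nu,b_\nu]$ such that, with $Z_k=\sum_{a_\nu\le k}v_\nu v_\nu^T$,

$$\|A_kv_\nu\|^2\ge\tfrac14\|v_\nu\|^2\quad(k\in I_\nu),\tag{11}$$

$$\sum_{\nu:\,k\in I_\nu}\|A_kv_\nu\|^2\ge\sum_{a\le k\le b}\langle A_b,E_{ab}\rangle,\tag{12}$$

$$A_kZ_kA_k\preceq2A_kG_k'A_k,\qquad Z_k\preceq4G_k'+24W_k.\tag{13}$$

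### D. Reweighted Flag Algorithm

A *center* of a convex subset of (9) is a feasible pair that maximizes

$$\ell(G,\pi)=\sum_k\log\det G_k+\sum_{k,r}\log\pi_{k,r}$$

to within $0.01$.

**Algorithm 1** (for one budget $B$)

*A. Outer loop*

1. Compute a center $(G,\pi)$ of (9).
2. Add the constraints (10) generated by $(G,\pi)$, keeping all earlier ones. Compute a new center $(G',\pi')$ with its matrices $E^j_{ab}$.
3. If $G_k'\preceq2G_k$ for all $k$ and $\pi'\le2\pi$, go to step 4. Otherwise replace $(G,\pi)$ by $(G',\pi')$ and return to step 2.

*B. Inner loop, for each $j<J$*

4. Apply Lemma 2 to $W^j,E^j,G'$. Put $\hat v_\nu=v_\nu/\|v_\nu\|$, with price $c_\nu=\sum_{k\ge a_\nu}\hat v_\nu^TD_k\hat v_\nu$. Initialize $H^j=LW^j$.
5. Call $k\in T_j$ *uncovered* if $N(H_k^j,1)<r_k$. The *live set* of $\nu$ consists of the $k\in I_\nu$ with $\hat v_\nu^T(I+H_k^j)^{-1}\hat v_\nu\ge1/32$.
6. Choose a cheapest family of indices whose live sets contain all uncovered levels. For each chosen $\nu$, add $L\hat v_\nu\hat v_\nu^T$ to every $H_k^j$ with $k\ge a_\nu$. Repeat steps 5–6 until no level is uncovered.

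*Output:* $V=\mathcal T\big(G/\theta_J+\sum_jH^j\big)$.

Each $H^j$ remains a chain and only grows. Hence each live set is an initial segment of $I_\nu$ and shrinks from round to round. Step 6 is therefore an interval covering problem, solvable by dynamic programming.

### E. Convergence Analysis

**Lemma 3:** If $B\ge f_*+\varepsilon$, the outer loop stops in time polynomial in $m,n$ and $\log(2+\Delta/\varepsilon)$.

*Proof:* Consider the point $G_k^\circ=kI/(m+1)$, $\pi^\circ=1/2$, with all auxiliary matrices equal to $I/(m+1)^3$. It satisfies all matrix inequalities and bounds on $\pi$ with inverse-polynomial slack. It violates the second line of (10) by at most $c_0n$, and its cost is at most $\Gamma=(mn+1)\Delta+\varepsilon$.

Mix this point, with weight $\zeta=\min\{1/(20n),\varepsilon/(2\Gamma)\}$, with an optimal flag and its auxiliary matrices. The mixture has slack at least $\varepsilon/2$ in the budget and at least $c_0/16$ in the second line of (10).

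At every iteration, the feasible set in all variables therefore contains a ball of radius $\zeta/\operatorname{poly}(m,n)$. On this ball $\ell\ge-\Lambda$, where $\Lambda=O(mn\log(m/\zeta))$. Also, all variables are bounded and $\ell\le0$. Under these conditions, the ellipsoid method finds a center in a number of steps polynomial in the number of variables and $\log(\Lambda/\zeta)$ [17]. Eigendecompositions supply the separating hyperplanes.

Suppose that the test in step 3 fails. Both pairs lie in the previous feasible set, so their midpoint has value at most $\ell(G,\pi)+0.01$. This value exceeds the average of their values by $\sum_\lambda\log\frac{1+\lambda}{2\sqrt\lambda}$. Here $\lambda$ runs over the eigenvalues of all $G_k^{-1}G_k'$ and the ratios $\pi'_{k,r}/\pi_{k,r}$. All terms are nonnegative, and a term with $\lambda>2$ exceeds $0.058$. Hence $\ell(G',\pi')\le\ell(G,\pi)-0.09$, and there are $O(\Lambda)$ iterations. ∎

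**Lemma 4:** For each $j$, step 6 is always feasible and is executed at most $2n$ times. At the end,

$$\sum_k\langle D_k,H^j_k\rangle\le L\sum_k\langle D_k,W^j_k\rangle+\frac{32L}{c_0}\sum_k\langle D_k,Z_k\rangle.\tag{14}$$

*Proof:* We omit the index $j$.

*Step 1: An uncovered level has many live vectors.* The stopping test gives $\pi'_{k,r_k}\le1/4$ and $\langle S_k,G'_k\rangle\le2\eta d_k$. By (10) and (12),

$$\sum_{\nu:\,k\in I_\nu}\|A_kv_\nu\|^2\ge c_0d_k/4\qquad(k\in T_j).\tag{15}$$

Let $k$ be uncovered, and let $\mathcal L$ be spanned by the eigenvectors of $H_k$ with eigenvalue at most 1. Then $\dim\mathcal L>n-r_k$. Since $H_k\succeq LW_k$, every unit $y\in\mathcal L$ has $\|W_ky\|\le L^{-1/2}$, so $A_k$ is injective on $\mathcal L$.

Let $\Pi$ project onto the orthogonal complement of $A_k\mathcal L$ in $\operatorname{range}A_k$. Its rank is below $r_k-\operatorname{rank}W_k\le d_k$. By (13), the stopping test and Lemma 1,

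$$\sum_{\nu:\,k\in I_\nu}\|\Pi v_\nu\|^2\le4\langle\Pi,G_k\rangle\le8\eta d_k.$$

So the indices with $\|\Pi v_\nu\|^2>\frac12\|A_kv_\nu\|^2$ contribute at most $16\eta d_k\le c_0d_k/8$ to (15).

For any other index, (11) shows that the projection of $\hat v_\nu$ onto $A_k\mathcal L$ has squared norm at least $1/8$. Thus some unit $y\in\mathcal L$ satisfies

$$|\hat v_\nu^Ty|\ge8^{-1/2}(1-1/L)^{1/2}-L^{-1/2}\ge1/4.$$

As $H_k\preceq I$ on $\mathcal L$, the index $\nu$ is live at $k$. We conclude that

$$\sum_{\nu\text{ live at }k}\|v_\nu\|^2\ge c_0d_k/8.\tag{16}$$

In particular, step 6 is feasible.

*Step 2: Each round makes progress.* Define the averaged eigenvalue count

$$\Phi(H)=\frac1{\log((1+L)/2)}\int_1^L\frac{N(H,t)}{1+t}\,dt.$$

It is monotone in $H$, it is at most $N(H,1)$, and $\Phi(LW_k)=\operatorname{rank}W_k$.

Let $\hat v$ be live at $k$, and put $\xi(t)=N(H_k+L\hat v\hat v^T,t)-N(H_k,t)$. Interlacing gives $\xi\in\{0,1\}$. Comparing traces and determinants gives

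$$\int_0^\infty\xi(t)\,dt=L,\qquad\int_0^\infty\frac{\xi(t)}{1+t}\,dt=\log\big(1+L\hat v^T(I+H_k)^{-1}\hat v\big)\ge\log(1+L/32).$$

The ranges $t<1$ and $t>L$ contribute at most $\log2$ and $1$ to the second integral. For $L=10^5$, the remainder exceeds $\frac12\log((1+L)/2)$. Thus each round raises $\Phi(H_k)$ by at least $1/2$ at every uncovered level. A level still uncovered at the start of round $t$ must therefore have $t\le2d_k\le2n$.

*Step 3: The total price is bounded.* Give $\nu$ the capacity $32\|v_\nu\|^2/c_0$. In each round we will reserve part of the unused capacity. The reserved live mass will be at least 1 at each uncovered level and at most 2 at every level.

In round $t$, (16) gives live capacity at least $4d_k\ge2t$ at each uncovered $k$. Live sets only shrink, so earlier reservations account for at most $2(t-1)$ of it. Hence a reservation meeting the lower bounds exists. Choose one of least total mass.

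Suppose its live mass exceeded 2 at some level. Among the intervals through that level, keep the unit of mass reaching farthest left and the unit reaching farthest right. Deleting the rest preserves the lower bounds, contradicting minimality.

Interval matrices are totally unimodular [18], so the family chosen in step 6 costs no more than this fractional cover. The total price over all rounds is thus at most

$$\frac{32}{c_0}\sum_\nu\|v_\nu\|^2c_\nu=\frac{32}{c_0}\sum_k\langle D_k,Z_k\rangle.$$

This proves (14). ∎

*Proof of Theorem 2:* Run Algorithm 1 for $B=\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to $2(\Delta+\varepsilon)$. Abandon any outer loop that exceeds the time bound of Lemma 3, and keep the best output. One budget satisfies $f_*+\varepsilon\le B\le2(f_*+\varepsilon)$.

For this budget, $\operatorname{rank}V_k\ge r_k$ at every level. The term $G/\theta_J$ ensures this at levels that are not open, and $H^j$ ensures it on $T_j$. The rank penalties are therefore at most $8\sum\gamma_{k,r}\pi_{k,r}\le8B$.

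We have $\sum_k\langle D_k,W_k^j\rangle\le B/\theta_J$, and (13) gives $\sum_k\langle D_k,Z_k\rangle\le28B/\theta_J$. Proposition 2 and (14) now yield

$$f(V)\le\Big[8+\theta_J^{-1}\big(1+JL(1+896/c_0)\big)\Big]B.$$

The bracket is an absolute constant. Rescaling $\varepsilon$ finishes the proof. ∎

*Proof of Theorem 1, part 1:* Apply Proposition 1 with $\kappa=2$ and $m=O(\log(2+\Theta/\varepsilon))$ so large that $C'\mu_m\|P^+M\|_F^2\le\varepsilon/2$. Here $\Delta\le\|M\|_F^2$. Theorem 2 with error $\varepsilon/2$ gives the claim with $C=2C'$. ∎

## IV. Examples

### A. Poor Fixed Points of Weighted Thresholding

For $t\ge1$, let $P=\operatorname{Diag}(1,1/(4t))$, $M=\operatorname{Diag}(1,t)$, $\rho(s)=s$ and $w=(0,1)$. From $X_0=\operatorname{Diag}(1,0)$, a gradient step of length $1/\mu$, with $\mu>2$, gives $\operatorname{Diag}(1,1/(2\mu))$. The weighted thresholding step of [1], with these weights, returns $X_0$. However, $F(X_0)=t^2$, whereas $F(\operatorname{Diag}(0,4t^2))=1$.

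### B. Gap of the Natural Semidefinite Relaxation

Consider (3) with hard constraints $\operatorname{rank}V_k\ge r_k$ and no other penalties. Its natural relaxation minimizes $\sum_k\langle D_k,G_k\rangle$ over chains with $G_m\preceq I$ and $\operatorname{tr}G_k\ge r_k$.

**Proposition 4:** For each $m\ge2$ there is an instance with $m$ levels and $n=m2^{m+1}$ whose relaxation has value at most 2, while every feasible flag costs at least $m/2$.

*Proof:* In $\mathbb R^m$, let $W_k$ project onto the first $k-1$ coordinates and put $A_k=I-W_k$. Choose $x$ with $\|A_kx\|^2=2^{1-k}$ for all $k$. Let $S=I-\frac12xx^T$, let $\Pi_k$ project onto $S^{1/2}\operatorname{range}A_k$, and define the chain

$$g_k=I-S^{1/2}\Pi_kS^{1/2}=\tfrac12xx^T+S^{1/2}(I-\Pi_k)S^{1/2}.$$

The last term vanishes on $\operatorname{range}A_k$. Hence $g_k$ is supported on $\mathcal R_k=\operatorname{range}W_k+\mathbb Rx$, and $e_m^Tg_me_m=2^{-m}$. Testing against $S^{1/2}A_kx$ gives $\|\Pi_kx\|^2\ge\frac12\|A_kx\|^2$. Therefore

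$$\operatorname{tr}g_k=k-1+\tfrac12\|\Pi_kx\|^2\ge k-1+2^{-k-1}.$$

Put $h=2^{m+1}$ and $r_k=(k-1)h+2^{m-k}$. For $k<m$, let $D_k$ be $\Gamma$ times the projection onto $(\mathcal R_k\otimes\mathbb R^h)^\perp$. Let $D_m=e_me_m^T\otimes I_h$. Then $G_k=g_k\otimes I_h$ is feasible and costs 2.

Suppose a feasible flag has $\operatorname{range}V_k\subseteq\mathcal R_k\otimes\mathbb R^h$ for all $k$. By dimension counting, this range contains $A_kx\otimes\mathcal Y_k$ for a subspace $\mathcal Y_k$ of dimension $2^{m-k}$. Since $V_m\succeq V_k$, the matrix $(e_m\otimes I)^TV_m(e_m\otimes I)$ has at least $2^{m-k}$ eigenvalues of size at least $2^{k-m}$. Summing over dyadic ranges of indices gives $\langle D_m,V_m\rangle\ge(m+1)/2$.

The feasible flags form a compact set, so all of them cost at least $m/2$ once $\Gamma$ is large enough. ∎

## V. Conclusion

Under A1–A3, WNNR regression can be solved in polynomial time within an absolute constant factor of its global minimum, up to an arbitrarily small additive error. The factor does not depend on the design, the dimensions, the penalty or the weights.

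Our general constant exceeds $\eta^{-2/\eta}$, so the result establishes approximability without providing a practical solver. Only the equal-weight factor is of usable size. We have not determined the best factor, and the results do not cover the matrix completion loss.

## Supplementary Materials

### A. Proof of Proposition 3

*Step 1: Duality.* It suffices to find $E_{ab}\succeq0$, supported on $\operatorname{range}V_a$, with $\sum E_{ab}\preceq I$ and satisfying the second part of (8). The families with the first two properties form a compact convex set. By separation, it is enough to show for each $y\in\mathbb R_+^m$ that

$$\max_E\sum_{a\le b}(y_a+\dots+y_b)\langle A_b,E_{ab}\rangle\ge c_0\sum_ky_k\|A_kV_k\|_6^6.$$

This SDP is strictly feasible when $E_{ab}$ is viewed as a matrix on $\operatorname{range}V_a$. Its value is therefore $\operatorname{tr}Y$ for some $Y\succeq0$ such that $x^TYx\ge(y_a+\dots+y_b)\|A_bx\|^2$ whenever $x\in\operatorname{range}V_a$ and $a\le b$.

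Lay consecutive half-open intervals of lengths $y_1,\dots,y_m$ on the real line, starting at 0. On the $k$th interval put $V(z)=V_k$ and $A(z)=A_k$. To the left of these intervals put $V=0$ and $A=I$. To their right put $V=I$ and $A=0$. Then

$$x^TYx\ge(z'-z)\|A(z')x\|^2\qquad(z<z',\ x\in\operatorname{range}V(z)),\tag{17}$$

and we must prove $c_0\int\|A(z)V(z)\|_6^6\,dz\le\operatorname{tr}Y$. We compare both sides with

$$\mathcal B=\sum_{s,i\in\mathbb Z}2^s\|U_{s,i}\|_6^6,\qquad U_{s,i}=A((i+1)2^s)\big[V(i2^s)-V((i-1)2^s)\big].$$

*Step 2: $\mathcal B\le240\operatorname{tr}Y$.* Fix $s$ and $\sigma\in(0,1]$. Collect the right singular vectors of the blocks $U_{s,i}$ with singular value at least $\sigma$, in increasing order of $i$. They form an orthonormal list $x_1,\dots,x_h$, with $h=h_s(\sigma)$. Put $t=2^s\sigma^2/8$, and define $K=\max(Y/t,1)$ by functional calculus.

Suppose $x_\nu$ comes from block $i$, and let $x=x_\nu+u$ with $u\in\operatorname{span}(x_1,\dots,x_{\nu-1})$. Then $x\in\operatorname{range}V(i2^s)$. If $\|u\|\ge\sigma/2$, then $x^TKx\ge\|x\|^2\ge1+\sigma^2/4$. Otherwise $\|A((i+1)2^s)x\|\ge\sigma/2$, and (17) gives $x^TKx\ge2$.

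Thus every Cholesky pivot of the compression of $K$ to this list is at least $1+\sigma^2/4$. Since $K\succeq I$, the determinant of the compression is at most $\det K$. With $\log_+=\max(\log,0)$, this gives

$$\sigma^2h_s(\sigma)\le5\operatorname{tr}\log_+\frac{8Y}{2^s\sigma^2}.$$

For $\lambda\ge0$ we have $\sum_s2^s\log_+(\lambda/2^s)\le2\int_0^\infty\log_+(\lambda/t)\,dt=2\lambda$. Hence $\sum_s2^sh_s(\sigma)\le80\sigma^{-4}\operatorname{tr}Y$. The blocks are contractions, so

$$\mathcal B=\int_0^16\sigma^5\sum_s2^sh_s(\sigma)\,d\sigma\le240\operatorname{tr}Y.$$

*Step 3: The integral is bounded by a multiple of $\mathcal B$.* Define the projections

$$R_s(z)=V(z-2^s)-V(z-2^{s+1}),\qquad C_s(z)=A(z+2^s)-A(z+2^{s+1}).$$

Away from the finitely many breakpoints, $V(z)=\sum_sR_s(z)$ and $A(z)=\sum_sC_s(z)$ are finite orthogonal sums. Also, $\int R_s\,dz=\int C_s\,dz=2^sI$.

Write $AV=\sum_{l\in\mathbb Z}K_l$, where $K_l=\sum_sC_{s-l}R_s$. Orthogonality on both sides gives $\|K_l\|_6^6=\sum_s\|C_{s-l}R_s\|_6^6$.

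Fix $s$, put $\delta=2^{s-2}$, and let $z\in[j\delta,(j+1)\delta)$. For $l\ge0$,

$$C_{s-l}(z)\preceq A(j\delta),\qquad R_s(z)\preceq V((j-3)\delta)-V((j-8)\delta).$$

Let $X$ be the product of the two upper bounds. For any projection $\Pi$, Jensen's inequality gives $\|\Pi X\|_6^6\le\langle\Pi,(XX^T)^3\rangle$. Therefore

$$\int_{j\delta}^{(j+1)\delta}\|C_{s-l}R_s\|_6^6\,dz\le2^{s-l}\|X\|_6^6.\tag{18}$$

The terms of $K_{-l}$ can be written as $C_sR_{s-l}$. For them,

$$C_s(z)\preceq A((j+4)\delta),\qquad R_{s-l}(z)\preceq V((j+1)\delta)-V((j-8)\delta).$$

The transposed argument gives (18) for $C_sR_{s-l}$, with $X$ the product of these two bounds.

In both cases $X$ is a projection times a sum of blocks $U_{s-2,i}$ with $j-7\le i\le j+1$. So $\|X\|_6^6\le9^5\sum_{i=j-7}^{j+1}\|U_{s-2,i}\|_6^6$. Summing over $j$ and $s$ gives

$$\int\|K_l\|_6^6\,dz\le4\cdot9^6\,2^{-|l|}\mathcal B\qquad(l\in\mathbb Z).$$

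Finally, $\sum_l2^{-|l|/6}<18$. Minkowski's inequality and Step 2 yield

$$\int\|A(z)V(z)\|_6^6\,dz\le960\cdot162^6\operatorname{tr}Y\le10^{17}\operatorname{tr}Y.\qquad∎$$

### B. Proof of Lemma 2

*Step 1: Splitting the intervals.* Write each $E_{ab}$ as a sum of at most $n$ matrices $xx^T$, and discard those with $A_bx=0$. For each remaining $x$ and integer $g\ge0$, consider the levels $k\in[a,b]$ with

$$2^g\le\|A_kx\|^2/\|A_bx\|^2<2^{g+1}.$$

They form an interval. If it is nonempty, make it one of the $I_\nu$ and attach to it the vector $u_\nu=2^{-g/2}x$. At most $m$ intervals arise from each $x$, and they partition $[a,b]$.

On $I_\nu$ we have $\|A_bx\|^2\le\|A_ku_\nu\|^2<2\|A_bx\|^2$. So the $u_\nu$ satisfy (12), and

$$\|A_ku_\nu\|^2\ge\tfrac12\|A_{a_\nu}u_\nu\|^2\ \ (k\in I_\nu),\qquad\sum_{a_\nu\le k}u_\nu u_\nu^T\preceq2G_k'\preceq2I.\tag{19}$$

*Step 2: Shortening the vectors.* Order the indices by nondecreasing $a_\nu$. We construct $v_\nu\in u_\nu+\operatorname{range}W_{a_\nu}$ with $\|v_\nu\|^2\le2\|A_{a_\nu}u_\nu\|^2$, keeping $\sum v_\nu v_\nu^T\prec4I$.

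At step $\nu$, put $R=4I-\sum_{i<\nu}v_iv_i^T\succ0$, $A=A_{a_\nu}$ and $u=Au_\nu$. Since $Av_i=Au_i$ for $i<\nu$, (19) gives $ARA\succeq2A+uu^T$. Define

$$v_\nu=R(ARA)^+u.$$

Then $Av_\nu=u$, and $\beta=v_\nu^TR^{-1}v_\nu$ equals $u^T(ARA)^+u$. Hence $\beta\le\|u\|^2/(2+\|u\|^2)$. As $\beta<1$, the matrix $R-v_\nu v_\nu^T$ is positive definite. As $R\preceq4I$, we have $\|v_\nu\|^2\le4\beta\le2\|u\|^2$. This completes the construction.

For $k\ge a_\nu$ we have $A_kv_\nu=A_ku_\nu$. With (19), this proves (11), (12) and the first part of (13).

The differences $z_\nu=v_\nu-u_\nu$ satisfy

$$\sum z_\nu z_\nu^T\preceq2\sum v_\nu v_\nu^T+2\sum u_\nu u_\nu^T\preceq12I.$$

Those with $a_\nu\le k$ lie in $\operatorname{range}W_k$, so their partial sum is at most $12W_k$. The inequality $v_\nu v_\nu^T\preceq2u_\nu u_\nu^T+2z_\nu z_\nu^T$ now gives $Z_k\preceq4G_k'+24W_k$. ∎
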